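\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}

\title{One Class at a Time: A Direct Proof that ReLU Gradient Flows Reach the Global Max-Margin Solution on Orthogonal Separable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Pilanci showed that, on orthogonal separable data, the subgradient flow of a two-layer ReLU network converges in direction to a global solution of the max-margin problem. Their proof and its later simplification both rest on the general convergence theory of homogeneous networks. We give an elementary proof of about two pages that uses none of this theory. It treats each class separately through a few scalar differential inequalities, works at every initialization scale, and shows that $\theta(t)/\sqrt{\log t}$ itself converges to a global minimizer. We also examine the multi-class version of the theorem. We prove it for two classes, prove its conclusion for the positive neurons with any number of classes, and show that the full statement is false for three classes.
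\end{abstract}

\section{Introduction}
An over-parameterized classifier can fit its training set in many ways, and the training algorithm decides which fit is obtained. For linear models with logistic loss, gradient descent selects the direction of largest margin \cite{soudry}. For a neural network $f(\theta;x)$ and data $(x_n,y_n)\in\R^d\times\{\pm1\}$, $n\in[N]$, the corresponding problem is
\begin{equation}\label{mm}
\min_\theta\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad y_nf(\theta;x_n)\ge1,\ n\in[N].
\end{equation}
Once a homogeneous network has small enough loss, its gradient flow converges in direction to a KKT point of \eqref{mm} \cite{lyuli,jt20}. Such a point need not be optimal \cite{vardi}.

Wang and Pilanci \cite[Theorem 4]{wp} obtained global optimality for two-layer ReLU networks on orthogonal separable data. They follow the neurons through an early alignment phase, invoke the KKT theorem, and certify the limit by convex duality. The simplest proof known to us is due to Englert and Lazi\'c \cite{el}. They show that the loss eventually drops below $\log2$, and then apply three further results: the KKT theorem of Lyu and Li \cite{lyuli}, the directional convergence theorem of Ji and Telgarsky \cite{jt20}, which relies on o-minimal geometry, and the classification of KKT points by Lyu et al.\ \cite[Theorem H.2]{llwa}.

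In this work, we compute the limit directly and use none of these four steps. We do not even need to know that the loss decreases. On a given class, the neurons of the wrong sign have an integrable effect. The neurons of the right sign either stay bounded or grow like $e^\tau$ along the max-margin direction of the class, for a suitable clock $\tau$. Their transverse part is only $O(\sqrt{1+\tau})$. Comparing $\tau$ with $t$ then fixes the scale.

\subsection{Related work}
Orthogonal separability was introduced by Phuong and Lampert \cite{pl}, who identified the two limiting directions. Its basic consequence, that activations change in one direction only, is also used in \cite{mmv}, and it is the starting point of our Lemma~\ref{lem:act}. Englert and Lazi\'c \cite{el} removed the assumption of small initialization, and we adopt their notion of a live initialization. For balanced initializations, the directional convergence in Theorem~\ref{thm:main} is therefore known, and our contribution is the proof. The growth order $\sqrt{\log t}$ appears in \cite{lyuli}. Min et al.\ \cite{mzv} treat strictly separated data with small initialization, including a softmax multi-class model different from the one considered here.

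The idea of differentiating the squared norm of the component orthogonal to the max-margin direction is taken from the work of Ji and Telgarsky on linear networks \cite{jt19}. They assume generic data whose support vectors span the space. We avoid this assumption by letting the component grow slowly. The conservation law in Section~\ref{sec:setting} is from \cite{du}, and the resulting constancy of signs is standard \cite{bpf}. The description of the margin by a nearest point of a convex hull is classical \cite{bb}. Convex reformulations of ReLU training go back to \cite{pe}.

\section{Preliminaries}
We first fix the model and then state the results.

\subsection{Problem setting}\label{sec:setting}
The network is $f(\theta;x)=\sum_{i=1}^m a_i(w_i^Tx)_+$ with $\theta=(w_i,a_i)_{i\in[m]}$, and the loss is $\mathcal L(\theta)=\sum_n\log(1+e^{-y_nf(\theta;x_n)})$. We often write $f(x)$ for $f(\theta;x)$. A \emph{flow} is a locally absolutely continuous curve $\theta(t)$, $t\ge0$, such that for almost every $t$
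\begin{equation}\label{flow}
\dot w_i=a_i\sum_n\sigma_{in}\lambda_ny_nx_n,\qquad
\dot a_i=\sum_n\lambda_ny_n(w_i^Tx_n)_+,\qquad
\lambda_n=\frac1{1+e^{y_nf(x_n)}}.
\end{equation}
Here $\sigma_{in}(t)\in[0,1]$ equals $1$ if $w_i^Tx_n>0$ and $0$ if $w_i^Tx_n<0$. This covers the subgradient selection used in \cite{wp}. By the usual sum and chain rules \cite{clarke}, it also covers every solution of the Clarke inclusion $\dot\theta\in-\partial^\circ\mathcal L(\theta)$. All differential inequalities below hold almost everywhere.

We assume throughout that
\begin{equation}\label{init}
\|w_i(0)\|\le|a_i(0)|,\qquad i\in[m].
\end{equation}
The scaled, or balanced, initialization of \cite{wp} is the case of equality. By \eqref{flow} we have $w_i^T\dot w_i=a_i\dot a_i$, so $a_i^2-\|w_i\|^2$ is constant and $\|w_i\|\le|a_i|$ at all times. Hence $|\dot a_i|\le|a_i|\sum_n\|x_n\|$, and $\sign a_i$ is constant by Gr\"onwall's inequality. We call a neuron positive or negative according to this sign. Neurons with $a_i=0$ remain zero.

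The data are \emph{orthogonal separable} if every class $P\subseteq[N]$ satisfies
\begin{equation}\label{A}
x_n^Tx_{n'}>0\quad(n\in P,\ n'\in P),\qquad x_n^Tx_{n'}\le0\quad(n\in P,\ n'\notin P).
\end{equation}
In the binary case, $s\in\{\pm1\}$ ranges over the labels that occur. A parameter is \emph{live} if for each $s$ there are $i$ and $n$ with $\sign a_i=y_n=s$ and $w_i^Tx_n>0$. We write $\gamma_s=\max_{\|u\|=1}\min_{n:y_n=s}u^Tx_n$ for the margin of class $s$, and $u_s$ for the maximizer.

\subsection{Outline of the results}
\begin{theorem}\label{thm:main}
Let the data be orthogonal separable, and let $\theta(t)$ be a flow whose initialization is live and satisfies \eqref{init}. Then
\[
\theta(t)/\sqrt{\log t}\to\theta^*,
\]
where $\theta^*$ is a global minimizer of \eqref{mm}. In particular, $\theta(t)/\|\theta(t)\|\to\theta^*/\|\theta^*\|$. Moreover, the vectors $(\log t)^{-1}\sum_{i:\,\sign a_i=s}|a_i|w_i$ converge to $u_s/\gamma_s$, and these limits form an optimal solution of the convex program \eqref{cvx} below.
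\end{theorem}

\begin{remark}\label{rem:live}
Theorem 4 of \cite{wp} is stated for almost all small scaled initializations. Its proof starts from two neurons with $\sign a_i=\sign\sum_ny_n(w_i^Tx_n)_+=\pm1$, and such neurons make the initialization live. Some condition of this kind is necessary: a flow started with all $a_i>0$ never fits a negative label.

Theorem~\ref{thm:main} in fact covers every case in which the conclusion is true. If a flow converges in direction to a feasible point of \eqref{mm}, then it eventually classifies correctly, so it is live at some time. Conversely, the theorem can be applied from any such time. For independent neurons, with a symmetric density for $w_i$ and an independent fair sign for $a_i$, the initialization is live with probability at least $1-2(3/4)^m$.
\end{remark}

The $K$-class model of \cite{wp} consists of $K$ networks $\Theta=(\theta_1,\dots,\theta_K)$. Block $k$ follows \eqref{flow} with labels $y_{n,k}=1$ on class $k$ and $y_{n,k}=-1$ elsewhere. The max-margin problem is
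\begin{equation}\label{mmK}
\min_\Theta\ \tfrac12\sum_k\|\theta_k\|^2\quad\text{s.t.}\quad y_{n,k}f(\theta_k;x_n)\ge1,\ n\in[N],\ k\in[K].
\end{equation}
Theorem 2 of \cite{wp} asserts global convergence for every $K$, by applying the binary theorem to each block. For $K\ge3$, however, the labels of a block are not orthogonal separable, because the label $-1$ merges several classes. The next theorem shows what remains true.

\begin{theorem}\label{thm:multi}
Let $K$-class data be orthogonal separable, and let every block satisfy \eqref{init}.
\begin{enumerate}
\item[(a)] Suppose that block $k$ initially has a positive neuron active on a point of class $k$. Then its positive neurons satisfy $(w_i,a_i)/\sqrt{\log t}\to\alpha_i(u_k,1)$ with $\alpha_i\ge0$ and $\sum_i\alpha_i^2=1/\gamma_k$. Here $u_k$ and $\gamma_k$ are the max-margin direction and the margin of class $k$.
\item[(b)] If $K=2$ and both blocks are initially live, then $\Theta(t)/\sqrt{\log t}$ converges to a global minimizer of \eqref{mmK}.
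\item[(c)] Let $K=3$, with the single-point classes $x_1=(0,0,1)$, $x_2=(6,0,0)$ and $x_3=(-1,2,0)$. Let $m\ge2$, and let $\Theta_0$ be any scaled parameter whose first block has $w_i^Tx_2\ne0$ for all $i$. For all sufficiently small $\delta>0$ and every flow started at $\delta\Theta_0$, no limit point of $\Theta(t)/\|\Theta(t)\|$ is a positive multiple of a global minimizer of \eqref{mmK}.
\end{enumerate}
\end{theorem}
Thus the failure in (c) occurs at every width $m\geq 2$ and for almost every direction of initialization.

\section{The max-margin problem and its convex form}\label{sec:cvx}
All the geometry we need is contained in one lemma.

\begin{lemma}\label{lem:geo}
Let a nonempty set $P$ satisfy \eqref{A}. Let $\sum_{n\in P}\mu_nx_n=\gamma u$, with $\gamma\ge0$ and $\|u\|=1$, be the convex combination of least norm. Then $\gamma>0$, and for all $v\in\R^d$:
\begin{enumerate}
\item[(i)] $u^Tx_n\ge\gamma$ for $n\in P$, and $u^Tx_n\le0$ for $n\notin P$;
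\item[(ii)] $\min_{n\in P}v^Tx_n\le\gamma u^Tv$;
\item[(iii)] $\sum_{n\in P}\mu_n(v^Tx_n)_+\le\gamma\|v\|$.
\end{enumerate}
\end{lemma}
By (i) and (ii), $u$ is the unique max-margin direction of $P$ and $\gamma$ is its margin.

Let $X$ have rows $x_n^T$, and let $D_1,\dots,D_p$ be the distinct matrices $\diag(\mathbb I(Xw\ge0))$, $w\in\R^d$. The convex program of \cite{wp} is
\begin{equation}\label{cvx}
\begin{aligned}
\min\ &\sum_{j=1}^p(\|z_j\|+\|z_j'\|)\\
\text{s.t. }&\diag(y)\sum_{j=1}^pD_jX(z_j'-z_j)\ge\mathbf 1,\quad (2D_j-I)Xz_j\ge0,\quad(2D_j-I)Xz_j'\ge0,\quad j\in[p].
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:opt}
Let the data be orthogonal separable. Suppose that each neuron of $\theta^*$ is zero or of the form $(w_i,a_i)=\alpha_i(u_s,s)$ with $\alpha_i>0$, and that $\sum_{i:\,\sign a_i=s}\alpha_i^2=1/\gamma_s$ for each $s$. Then $\theta^*$ is a global minimizer of \eqref{mm}, with value $\sum_s1/\gamma_s$. Program \eqref{cvx} has the same value. It is attained by taking $u_+/\gamma_+$ as one $z_j'$, taking $u_-/\gamma_-$ as one $z_j$, and setting the other variables to zero.
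\end{proposition}

\section{Flow dynamics on a single class}\label{sec:dyn}
Let $P=\{n:y_n=1\}$. In this section we assume only the following: \eqref{init} holds, $P$ satisfies \eqref{A}, and some positive neuron is initially active on some point of $P$. Nothing is assumed about inner products between two points outside $P$. Take $u$ and $\gamma$ from Lemma~\ref{lem:geo}, and define
\[
h_n=\sum_{j:\,a_j<0}|a_j|(w_j^Tx_n)_+,\qquad
\varepsilon=\sum_{n\in P}\lambda_nh_n,\qquad
J=\Big\{i:\ \sup_t a_i(t)=\infty\Big\}.
\]
The function $\varepsilon(t)$ measures the interference of the negative neurons with $P$. The first lemma shows that it is integrable, and that the unbounded positive neurons become linear on $P$.

\begin{lemma}\label{lem:act}
We have $\int_0^\infty\varepsilon\,dt<\infty$. The set $J$ is nonempty, and $w_i^Tx_n\to\infty$ for all $i\in J$ and $n\in P$.
\end{lemma}

Next, we measure time by the increasing function
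\[
\tau(t)=\int_0^tu^Tg,\qquad\text{where } g=\sum_{n\in P}\lambda_nx_n .
\]
The following lemma is the main step.

\begin{lemma}\label{lem:align}
We have $\tau(t)\to\infty$. For each $i\in J$ there is $\kappa_i\in(0,\infty)$ such that $e^{-\tau}(w_i,a_i)\to\kappa_i(u,1)$.
\end{lemma}

The last lemma converts back to the original time, which is common to all classes.

\begin{lemma}\label{lem:clock}
Let $Q(t)=\gamma e^{2\tau(t)}\sum_{i\in J}\kappa_i^2$. Then $Q(t)/\log t\to1$.
\end{lemma}

Together these lemmas determine the limit of every positive neuron.

\begin{proposition}\label{prop:one}
The positive neurons satisfy $(w_i,a_i)/\sqrt{\log t}\to\alpha_i(u,1)$, where $\alpha_i\ge0$ and $\sum_i\alpha_i^2=1/\gamma$.
\end{proposition}

Theorem~\ref{thm:main} follows by applying Proposition~\ref{prop:one} to each class and recognizing the limit in Proposition~\ref{prop:opt}. The complete proofs are in Appendices~\ref{app:cvx} and~\ref{app:dyn}.

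\section{Conclusion}
On orthogonal separable data, global convergence of the ReLU flow reduces to an elementary statement about one class and the neurons of its sign. This statement gives the direction and the scale of the limit together. It also locates the boundary of the result: with three classes, the negative neurons of a one-versus-rest network must serve two classes, and they can do so suboptimally.

\appendix

\section{Proofs in Section \ref{sec:cvx}}\label{app:cvx}
\subsection{Proof of Lemma \ref{lem:geo}}
Inner products within $P$ are positive, so $\gamma>0$. Minimality of the norm gives $u^T(x_n-\gamma u)\ge0$ for $n\in P$, and the rest of (i) follows from \eqref{A}. Claim (ii) holds because $\gamma u^Tv$ is an average of the numbers $v^Tx_n$. The left side of (iii) equals $v^T\sum_{n\in S}\mu_nx_n$, where $S=\{n\in P:v^Tx_n>0\}$. Deleting terms from a sum of vectors with nonnegative inner products cannot increase its norm, so $\|\sum_{n\in S}\mu_nx_n\|\le\gamma$. \qed

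\subsection{Proof of Proposition \ref{prop:opt}}
Consider a network of any width with $y_nf(x_n)\ge1$ for all $n$. Average the constraints of class $s$ with the weights $\mu_n$ of that class, and discard the neurons of the other sign. Lemma~\ref{lem:geo}(iii) gives
\[
1\le\sum_{n:\,y_n=s}\mu_n\,sf(x_n)\le\gamma_s\sum_{i:\,\sign a_i=s}|a_i|\|w_i\|.
\]
Therefore $\frac12\|\theta\|^2\ge\sum_i|a_i|\|w_i\|\ge\sum_s1/\gamma_s$. The parameter $\theta^*$ attains this value. It is feasible by Lemma~\ref{lem:geo}(i), since $f(\theta^*;x)=\sum_ss\,(u_s^Tx)_+/\gamma_s$.

In \eqref{cvx}, the cone constraints imply $D_jXz_j=(Xz_j)_+$ and $D_jXz'_j=(Xz'_j)_+$. A feasible point is thus a feasible network with outer weights $\pm1$, and its cost is $\sum_i|a_i|\|w_i\|$. The same lower bound applies. It is attained by placing each $u_s/\gamma_s$ at the index $j$ of its own activation pattern. \qed

\section{Proofs in Section \ref{sec:dyn}}\label{app:dyn}
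The letters $c,C$ denote positive constants that may depend on the data and on the flow, but not on $t$.

\subsection{Proof of Lemma \ref{lem:act}}
Fix $n\in P$. By \eqref{A}, every term of the following sum is nonnegative:
\begin{equation}\label{pre}
\frac{d}{dt}w_i^Tx_n=a_i\sum_{n'}\sigma_{in'}\lambda_{n'}\,y_{n'}x_{n'}^Tx_n .
\end{equation}
For a negative neuron, keep only the term $n'=n$. This gives
\[
\frac{d}{dt}\,\tfrac12(w_i^Tx_n)_+^2\le-\|x_n\|^2\lambda_n|a_i|(w_i^Tx_n)_+ .
\]
Integrating, and summing over the negative neurons and over $n\in P$, yields $\int_0^\infty\varepsilon<\infty$.

For a positive neuron, put $S_i=a_i\sum_{n'\in P}\sigma_{in'}\lambda_{n'}\ge0$. Then $\frac{d}{dt}w_i^Tx_n\ge cS_i$ by \eqref{pre}, and $\dot a_i\le CS_i$ by \eqref{flow} and $\|w_i\|\le a_i$. So both $w_i^Tx_n$ and $w_i^Tx_n-(c/C)a_i$ are nondecreasing. Hence $w_i^Tx_n\to\infty$ for $i\in J$.

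Suppose that $J$ is empty. Then $f$ is bounded above on $P$, so $\lambda_n\ge c$ for $n\in P$. Choose a positive neuron $i$ and $n\in P$ with $w_i(0)^Tx_n>0$. By monotonicity, $\sigma_{in}=1$ and $a_i\ge\|w_i\|\ge c$ at all times. Then $S_i\ge c$, so $w_i^Tx_n\to\infty$. This contradicts the boundedness of $a_i$. \qed

\subsection{Proof of Lemma \ref{lem:align}}
By Lemma~\ref{lem:act}, there is $t_0$ after which every neuron of $J$ is active on all of $P$. We work with $t\ge t_0$ and set
\[
p_i=u^Tw_i\quad(i\in J),\qquad v=\sum_{i\in J}a_iw_i,\qquad M=\gamma u^Tv .
\]
Since $\gamma u$ is a convex combination of points of $P$, we have $0<p_i\le a_i$ and $M>0$. Lemma~\ref{lem:geo}(i) gives $\dot\tau\ge\gamma\sum_{n\in P}\lambda_n$, hence $\|g\|\le C\dot\tau$. It also shows that the points outside $P$ contribute nonnegatively to $\dot p_i$. They contribute nonpositively to $\dot a_i$ by \eqref{flow}. Thus
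\begin{equation}\label{two}
\dot a_i\le w_i^Tg,\qquad \dot p_i\ge a_i\dot\tau\qquad(i\in J).
\end{equation}
In particular $\dot a_i\le Ca_i\dot\tau$. As $a_i$ is unbounded, $\tau\to\infty$.

The positive neurons outside $J$ are bounded, so $v^Tx_n-h_n\le f(x_n)\le v^Tx_n+C$ for $n\in P$. By Lemma~\ref{lem:geo}(ii), some $n\in P$ has $f(x_n)\le M+C$, and for this point $\lambda_n\ge ce^{-M}$ because $M>0$. We obtain
\begin{equation}\label{weights}
\dot\tau\ge ce^{-M},\qquad\qquad \lambda_n\le e^{h_n-v^Tx_n}\quad(n\in P).
\end{equation}

Now let $B=\sum_{i\in J}(a_i^2-p_i^2)$ and $r_n=v^Tx_n-h_n-M$. By \eqref{two},
\[
\tfrac12\dot B\le v^Tg-(u^Tv)\dot\tau\le\sum_{n\in P}\lambda_n(v^Tx_n-M)=\varepsilon+\sum_{n\in P}\lambda_nr_n .
\]
By \eqref{weights}, $\lambda_nr_n\le e^{-M}e^{-r_n}(r_n)_+\le e^{-M}\le C\dot\tau$. So $\frac12\dot B\le\varepsilon+C\dot\tau$, and Lemma~\ref{lem:act} gives $B\le C(1+\tau)$. Both $\|w_i-p_iu\|^2$ and $(a_i-p_i)^2$ are at most $a_i^2-p_i^2$. Hence
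\begin{equation}\label{perp}
\|w_i-p_iu\|+|a_i-p_i|\le C\sqrt{1+\tau}\qquad(i\in J).
\end{equation}

Finally, \eqref{two} shows that $e^{-\tau}p_i$ is positive and nondecreasing. By \eqref{two} and \eqref{perp},
\[
\dot a_i\le p_i\dot\tau+(w_i-p_iu)^Tg\le\big(a_i+C\sqrt{1+\tau}\big)\dot\tau .
\]
Thus $\frac{d}{dt}(e^{-\tau}a_i)\le Ce^{-\tau}\sqrt{1+\tau}\,\dot\tau$, which is integrable. So $e^{-\tau}p_i\le e^{-\tau}a_i$ is bounded, and $e^{-\tau}p_i$ converges to some $\kappa_i\in(0,\infty)$. The claim follows from \eqref{perp}. \qed

\subsection{Proof of Lemma \ref{lem:clock}}
Lemma~\ref{lem:align} gives $\gamma v/Q\to u$. So $M/Q\to1$, and $v^Tx_n\ge(1-o(1))Q$ for $n\in P$. By \eqref{weights},
\[
\lambda_n(1-h_n)\le\lambda_ne^{-h_n}\le e^{-v^Tx_n},\qquad\text{hence}\qquad \dot\tau\le C\sum_{n\in P}e^{-v^Tx_n}+C\varepsilon .
\]
Fix $\eta\in(0,1)$. Since $Q\to\infty$, this bound and the first bound in \eqref{weights} give, for large $t$,
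\begin{equation}\label{ode}
e^{-(1+\eta)Q}\le\dot\tau\le e^{-(1-\eta)Q}+C\varepsilon .
\end{equation}

As $Q$ is increasing, integrating the left inequality over $[t/2,t]$ gives $\tau(t)\ge\frac t2e^{-(1+\eta)Q(t)}$. Since $\log\tau=o(Q)$, we get $\liminf Q/\log t\ge1/(1+\eta)$.

For the upper bound, define $t'<t$ by $\tau(t')=\tau(t)-\eta$. Then $t'\to\infty$ as $t\to\infty$, and $Q\ge e^{-2\eta}Q(t)$ on $[t',t]$. Integrating the right inequality of \eqref{ode} over this interval gives
\[
\eta\le t\exp\big(-(1-\eta)e^{-2\eta}Q(t)\big)+C\int_{t'}^\infty\varepsilon .
\]
The last term tends to zero, so $\limsup Q/\log t\le e^{2\eta}/(1-\eta)$. Let $\eta\to0$. \qed

\subsection{Proof of Proposition \ref{prop:one}}
For $i\in J$, Lemmas~\ref{lem:align} and~\ref{lem:clock} give the limit with $\alpha_i=\kappa_i(\gamma\sum_{j\in J}\kappa_j^2)^{-1/2}$. The other positive neurons are bounded and have $\alpha_i=0$. \qed

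\subsection{Proof of Theorem \ref{thm:main}}
The system \eqref{flow} is invariant under $(y,a)\mapsto(-y,-a)$, so Proposition~\ref{prop:one} applies to each class. If a label does not occur, then $|a_i|$ is nonincreasing for the neurons of that sign, and they vanish in the limit. Hence $\theta(t)/\sqrt{\log t}$ converges to a parameter $\theta^*$ of the form in Proposition~\ref{prop:opt}. Also $(\log t)^{-1}\sum_{i:\,\sign a_i=s}|a_i|w_i\to u_s/\gamma_s$. Proposition~\ref{prop:opt} gives both optimality claims. \qed

\section{Proofs for multi-class classification}
\subsection{Proof of Theorem \ref{thm:multi}(a) and (b)}
Part (a) is Proposition~\ref{prop:one} for block $k$, with $P$ equal to class $k$. If $K=2$, the labels of both blocks are orthogonal separable. Theorem~\ref{thm:main} then applies to both, with the same normalization $\sqrt{\log t}$. Problem \eqref{mmK} separates over the blocks, so (b) follows. \qed

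\subsection{Proof of Theorem \ref{thm:multi}(c)}
The data are orthogonal separable. Consider the first block, whose labels are $(1,-1,-1)$. For a negative neuron $(w,a)$, write $b_n=w^Tx_n$. Then \eqref{flow} gives
\[
\dot b_2=|a|(36\sigma_2\lambda_2-6\sigma_3\lambda_3),\qquad \dot b_3=|a|(5\sigma_3\lambda_3-6\sigma_2\lambda_2).
\]
Each of $b_2,b_3$ is nonincreasing while it is negative, so once negative it stays negative. We claim that, for small $\delta$, one of them becomes negative.

Only neurons with $b_2(0)>0$ need attention. Choose $T$ larger than $24|b_3(0)|/b_2(0)$ for all such neurons. This choice does not depend on $\delta$. By Gr\"onwall's inequality, all weights are $O(\delta)$ on $[0,T]$. So for small $\delta$, all $\lambda_n$ lie in $[0.49,0.51]$ on this interval. There $b_2$ increases, and
\[
\dot b_3\le-|a|/4\le-b_2/24\le-b_2(0)/24 .
\]
Hence $b_3(T)<0$, which proves the claim.

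It follows that, in any limit point of $\Theta(t)/\|\Theta(t)\|$, no negative neuron of the first block is active on both $x_2$ and $x_3$. Suppose that a positive multiple of this limit point is feasible. Its three constraints in the first block must be met by three disjoint groups of neurons: the positive ones, the negative ones active on $x_2$, and the negative ones active on $x_3$. The group serving $x_n$ has $\sum_i|a_i|\|w_i\|\ge1/\|x_n\|$. Therefore
\[
\tfrac12\|\theta_1\|^2\ge1+\tfrac16+\tfrac1{\sqrt5}>1.61 .
\]
On the other hand, $z=(1/6,7/12,0)$ satisfies $z^Tx_1=0$ and $z^Tx_2=z^Tx_3=1$. So the function $(x_1^Tx)_+-(z^Tx)_+$ is feasible for the first block. Two scaled neurons realize it at cost $1+\sqrt{53}/12<1.61$. Since \eqref{mmK} separates over the blocks, no positive multiple of the limit point is a global minimizer. \qed

\end{document}
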